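# The Effective Dimension of Finite-Precision Statistics in Collaborative Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot collaborative learning on a finite alphabet, where each worker node sends the target node a quantized $m$-dimensional empirical mean. Such a message is usually modeled as a Gaussian observation of $m$ directions of the data distribution. We ask how many directions it really carries, and we determine the local minimax expected population risk (EPR) with its exact constant. The EPR is a staircase in the number of bits, and each step equals the Gaussian EPR for an integer effective dimension. With sample sizes of order $n$ and $\beta\log_2 n$ fixed-point bits per entry, this dimension is $0$ for $\beta<1/2$, $m$ for $1/2<\beta<1$, and $\lfloor 2m\beta\rfloor$ for $\beta>1$, away from the jumps. We also find the staircase for the best quantizer with convex cells, and show that almost every fixed statistic misses its intermediate steps. The converse holds for all statistic functions and all estimators, and rests on the flatness theorem for lattices.

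## I. Introduction

Empirical means are convenient messages in distributed learning, since their length does not depend on the number of samples and they can be computed in one pass. Several works therefore measure communication by the dimension of a transmitted mean and optimize the function being averaged [1]–[3]. In particular, Tong, Xu and Huang [1] use dimension as a proxy for codeword length, with a fixed number of bits per entry. They replace each empirical distribution by a Gaussian vector, which reduces the design of an $m$-dimensional statistic to the choice of $m$ directions, as in linear decentralized estimation [4].

However, an empirical distribution lies on a lattice. If the values of a scalar function are linearly independent over the rationals, its empirical mean determines the whole empirical distribution. The dimension constraint thus has no force at infinite precision. Results for unrestricted encoders [5]–[7] do not say what force it has at finite precision, because they place no constraint on the statistic. This leaves a basic question: *how many directions does an $m$-dimensional statistic carry at a given precision?*

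We answer it in the setting of [1]. There are nodes $0,1,\dots,k$, and node $i$ has $n_i$ i.i.d. samples from a common distribution on a finite set $\mathcal X$, with empirical distribution $\hat P^{(i)}$. Each node $i\ge1$ quantizes $\sum_x\hat P^{(i)}(x)f_i(x)$, where $f_i:\mathcal X\to\mathbb R^m$. Node $0$ learns a parameter from these messages and its own samples. We consider two message formats.

* **Convex quantization.** The function $f_i$ is arbitrary, and the quantizer partitions $\mathbb R^m$ into at most $M_i$ convex cells. This covers floating-point rounding and nearest-neighbor vector quantizers [8].
* **Fixed-point quantization.** The function $f_i$ takes values in $[0,1)^m$, and the first $b_i$ binary digits of each entry of the mean are sent.

Some restriction on the cells is necessary. By the observation above, an unrestricted quantizer of one scalar can compute any function of $\hat P^{(i)}$.

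For both formats, we prove that the optimal EPR is the Gaussian one with $m$ replaced by an explicit effective dimension. In the fixed-point format, the Gaussian model is exact between $\frac12\log_2n$ and $\log_2n$ bits per entry. At $\log_2n$ bits the effective dimension doubles. After that, it grows by one for every $\frac12\log_2n$ bits added to the whole message. Bits added between two thresholds give no first-order gain.

Two lines of earlier work are closest to our arguments. First, packing several integers into one real number is classical, and underlies real interference alignment [9]. Our constructions use this idea, and our main contribution is the matching converse. Second, Gribelyuk *et al.* [10] transfer Gaussian lower bounds to integer sketches by finding short lattice vectors in the kernel. For sufficiently wide discrete Gaussian inputs, they replace a polynomially bounded integer sketch with $m$ rows by a real sketch with $4m$ rows. Our converse also uses lattice shifts that the message cannot detect. Their result applies in growing dimension. Ours keeps the alphabet fixed, but gives the exact number of rows as a function of the precision, for real matrices followed by arbitrary convex quantizers.

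Section II reduces the EPR to two properties of the quantization cells. Section III treats scalar transmission and states the main geometric lemma. Section IV treats vector transmission. The proofs are in the Appendix.

## II. Preliminaries

### A. Asymptotic Regime

We write $a_n\ll b_n$ if $a_n/b_n\to0$. The integers $k$, $m$ and $d=|\mathcal X|-1\ge1$ are fixed, and $n_i/n\to\nu_i\in(0,\infty)$.

Fix a strictly positive reference distribution $P_X$. As in [1], a distribution $Q$ has the information vector $\phi(x)=Q(x)/\sqrt{P_X(x)}$. Let $\phi^*=\sqrt{P_X}$, and let $V$ be its $d$-dimensional orthogonal complement. The samples are drawn from the distribution $Q_h$ with information vector $\phi^*+h/\sqrt n$, where $h$ is an unknown point of

$$B=\{h\in V:\|h\|\le\rho\},\qquad 1\ll\rho\ll\sqrt n .$$

Thus the true distribution is close to $P_X$, but the prior uncertainty exceeds the sampling error. An *encoder* is a statistic function together with a quantizer. It may depend on everything except $h$.

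Let $\hat\phi_i$ be the information vector of $\hat P^{(i)}$, and put $y_i=\sqrt n(\hat\phi_i-\phi^*)$. Uniformly in $h\in B$, the vector $y_i-h$ has mean zero, bounded fourth moment, and covariance tending to $I/\nu_i$ on $V$. The vector $y_i$ lies in a coset $\Lambda_i$ of the lattice

$$\Gamma_i=\frac{\sqrt n}{n_i}\,\Gamma,\qquad \Gamma=\Big\{\big(z(x)/\sqrt{P_X(x)}\big)_x:\ z\in\mathbb Z^{\mathcal X},\ \sum_xz(x)=0\Big\}.$$

This lattice has minimum distance of order $n^{-1/2}$ and covolume $v_i\asymp n^{-d/2}$, and $v_i|\Lambda_i\cap B|\sim\operatorname{vol}B$. Let $g_i$ be the density of $\mathcal N(0,I/\nu_i)$. Since $Q_h\to P_X$ uniformly, Stirling's formula gives the multinomial local limit theorem in the form

$$\sup_{h\in B}\sum_{y\in\Lambda_i}\big|\mathbb P_h(y_i=y)-v_ig_i(y-h)\big|\to0.\tag{1}$$

Up to a known constant, the statistic of node $i$ equals $F_iy_i/\sqrt n$, where

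$$F_i:V\to\mathbb R^m,\qquad F_iy=\sum_x\sqrt{P_X(x)}\,y(x)f_i(x).$$

From now on, a *cell* is the set of $y\in V$ that produce a given message. In both formats, cells are convex and invariant under translation by $\ker F_i$.

### B. Evaluation of EPR

Let the loss $l(x;\theta)$ be continuous on a compact parameter set in $\mathbb R^D$. We assume that its mean under $P_X$ has a unique minimizer $\theta^*$, which is interior. We also assume that $l$ is $C^2$ near $\theta^*$ and that $\Theta=\sum_xP_X(x)\nabla^2l(x;\theta^*)$ is positive definite. On $V$, define

$$Gh=-\Theta^{-1}\sum_x\sqrt{P_X(x)}\,h(x)\nabla l(x;\theta^*),\qquad H=G^{\mathrm T}\Theta G .$$

Then $H$ is the EPR norm matrix of [1]. We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$ and write $\|u\|_H^2=u^{\mathrm T}Hu$.

For every $h\in V$, let $\theta(h)$ minimize $\sum_xQ_h(x)l(x;\theta)$, where the weights may be signed. The excess risk and the minimax EPR are

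$$\Delta(h,\theta)=\sum_xQ_h(x)\big[l(x;\theta)-l(x;\theta(h))\big],\qquad R^*=\inf\ \sup_{h\in B}\mathbb E_h\Delta(h,\hat\theta).$$

The infimum is over the admissible encoders and all estimators $\hat\theta$ at node $0$. The supremum prevents the estimator from simply returning $\theta^*$.

**Proposition 1.** *The following hold uniformly in $h\in B$.*

*(a) For every estimator $\hat\theta$ at node $0$, there is an estimator $\hat h$ based on the same data such that, for each $T>0$,*
$$n\,\mathbb E_h\Delta(h,\hat\theta)\ge\mathbb E_h\min\{T,\tfrac12\|\hat h-h\|_H^2\}-o(1).$$

*(b) If $\mathbb E_h\|\hat h-h\|^4=O(1)$, then $n\,\mathbb E_h\Delta(h,\theta(\hat h))\le\frac12\mathbb E_h\|\hat h-h\|_H^2+o(1)$.*

For orthogonal projections $\Pi_1,\dots,\Pi_k$ of $V$, put

$$J=\nu_0I+\sum_{i=1}^k\nu_i\Pi_i,\qquad\Phi(\Pi_1,\dots,\Pi_k)=\tfrac12\operatorname{tr}(HJ^{-1}),$$

$$\Psi(r_1,\dots,r_k)=\min_{\operatorname{rank}\Pi_i\le r_i}\Phi(\Pi_1,\dots,\Pi_k).\tag{2}$$

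All values $r_i\ge d$ are equivalent. The Gaussian design problem of [1] is the computation of $\Psi(m,\dots,m)$.

We do not restrict (2) to eigenvectors of $H$, as proposed in [1, Theorem 3], because this can increase the value. For $d=2$, $H=I$, $k=3$ and all $\nu_i=1$, three equiangular lines give $2/5$, while a fixed eigenbasis gives at best $5/12$. The gap persists when the eigenvalues are slightly separated.

The next definition describes which directions a message reveals and which it hides.

**Definition 2.** Consider a sequence of encoders for node $i$.

(a) It *resolves* $\Pi$ if $\Pi(y-y')\to0$ whenever $y,y'\in\Lambda_i\cap2B$ have the same message and $\|y-y'\|=O(1)$.

(b) A finite set $A\subset\Lambda_i$ is *$(\Pi,\epsilon)$-invariant* if, for each $u\in\ker\Pi$ with $\|u\|\le1/\epsilon$, some $z\in\Gamma_i$ satisfies
$$\|z-u\|\le\epsilon,\qquad|(A+z)\,\triangle\,A|\le\epsilon|A|.$$

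(c) The sequence is *limited to* a family $\mathcal P$ of projections if the following holds for each fixed $\epsilon\in(0,1)$. All but an $o(1)$ fraction of $\Lambda_i\cap B$ can be partitioned into sets, each contained in one cell and $(\Pi,\epsilon)$-invariant for some $\Pi\in\mathcal P$.

In (c), the projection may vary from set to set. Every sequence is limited to $\{I\}$.

To use a resolved projection, node $0$ decodes with its own samples as side information, as in Wyner–Ziv coding [11].

> **Algorithm 1: Estimation at the Target Node**
>
> 1. **Input:** $y_0$, the $k$ messages, and $\Pi_1,\dots,\Pi_k$.
> 2. For each $i$, among the possible values of $y_i$ that produce the received message, let $\check y_i$ be one nearest to $y_0$.
> 3. Set $\hat h=J^{-1}\big(\nu_0y_0+\sum_{i\ge1}\nu_i\Pi_i\check y_i\big)$.
> 4. **Return** $\theta(\hat h)$.

**Proposition 3.** *(a) If the encoders of each node $i$ resolve $\Pi_i$, then Algorithm 1 satisfies*
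$$\limsup_n\ n\sup_{h\in B}\mathbb E_h\Delta(h,\hat\theta)\le\Phi(\Pi_1,\dots,\Pi_k).$$

*(b) If the encoders of each node $i$ are limited to $\mathcal P_i$, then every estimator satisfies*
$$\liminf_n\ n\sup_{h\in B}\mathbb E_h\Delta(h,\hat\theta)\ge\inf_{\Pi_i\in\mathcal P_i}\Phi(\Pi_1,\dots,\Pi_k).$$

## III. Scalar Transmission

We first take $m=1$ and show how one scalar can resolve $r$ directions.

Let $a_1,\dots,a_r:\mathcal X\to\mathbb Z$, and let $\alpha_j$ be the projection of $(\sqrt{P_X(x)}a_j(x))_x$ onto $V$. We call the projection onto $\operatorname{span}(\alpha_1,\dots,\alpha_r)$ *rational*. These projections are dense among those of rank at most $r$, and $\Phi$ is continuous. To achieve $\Psi$, it therefore suffices to resolve each rational projection.

Let $\omega\to\infty$ slowly, and define

$$L=\omega\sqrt n,\qquad f=a_1+L^{-1}a_2+\dots+L^{1-r}a_r.\tag{3}$$

We quantize the empirical mean of $f$ with step $L^{-r}$. The sample sums of the $a_j$ are integers, and node $0$ can predict them to within $O(\sqrt n)=o(L)$. The prediction errors then appear as separate digits in base $L$. This construction turns out to be optimal.

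**Theorem 4.** *Let $m=1$, and use convex quantization. If integers $r_i\ge1$ satisfy*
$$\rho\,n^{(r_i-1)/2}\ll M_i\ll\rho\,n^{r_i/2}\qquad(1\le i\le k),$$
*then $nR^*\to\Psi(r_1,\dots,r_k)$.*

For one worker, (2) is minimized by the leading eigenspace of $H$, which gives a closed form.

**Corollary 5 (Single-node transmission).** *Let $k=m=1$ and $\rho n^{(r-1)/2}\ll M_1\ll\rho n^{r/2}$, where $1\le r\le d$. Then*
$$R^*=\frac12\sum_{j\le r}\frac{\lambda_j}{n_0+n_1}+\frac12\sum_{j>r}\frac{\lambda_j}{n_0}+o(1/n).$$

The single-node solution of [1] is the first step, $r=1$. Each additional $\frac12\log_2n$ bits improves one more eigendirection.

The converse has a geometric explanation. A cell can reveal a direction in two ways. It can be narrow in that direction, which reduces its number of lattice points by a factor of order $\rho$ and is possible for at most $m$ directions. Alternatively, its lattice points can lie on layers that are far apart, which costs a factor of order $\sqrt n$. This suggests that the number of cells needed for $r$ directions is

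$$\kappa_r=\rho^{\min(r,m)}\,n^{\max(r-m,0)/2}.\tag{4}$$

The next lemma makes this precise for every $m$. Recall that the *lattice width* of a bounded set $K$ is the infimum of $\sup_K\alpha-\inf_K\alpha$ over the nonzero linear forms $\alpha$ that are integer-valued on the lattice. Here the lattice is $\Gamma_i$.

**Lemma 6.** *For each $\epsilon\in(0,1)$, there are constants $W$ and $C$ such that the following hold for all large $n$ and all convex sets $\mathcal C\subset V$.*

*(a) Let $0\le r<d$, and suppose that $\mathcal C$ is invariant under translation by a subspace of codimension at most $m$. One can remove from $\mathcal C\cap B\cap\Lambda_i$ some points within distance $W$ of $\partial B$, and at most $C(\rho\sqrt n)^d/\kappa_{r+1}$ other points, so that the remainder is a disjoint union of $(\Pi,\epsilon)$-invariant sets, each with its own $\Pi$ of rank at most $r$.*

*(b) Let $\Pi$ be a projection. Suppose that $\mathcal C\cap B$ contains a convex body of diameter at most $2$ and lattice width at least $W$. Suppose that it also contains a translate of the radius-$W$ ball of $\ker\Pi$. Then $\mathcal C\cap B\cap\Lambda_i$ is $(\Pi,\epsilon)$-invariant.*

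## IV. Vector Transmission

For general $m$, the thresholds of convex quantization are exactly the numbers (4).

**Theorem 7.** *Use convex quantization, and let $r_1,\dots,r_k\ge0$ be integers.*

*(a) If $M_i\gg\kappa_{r_i}$ for every $i$ with $r_i>0$, then $\limsup nR^*\le\Psi(r_1,\dots,r_k)$.*

*(b) If $M_i\ll\kappa_{r_i+1}$ for every $i$ with $r_i<d$, then $\liminf nR^*\ge\Psi(r_1,\dots,r_k)$.*

Theorem 4 is the case $m=1$. To see the role of $m$, take $M_i=n^{\beta+o(1)}$ with $\beta>0$ and $2\beta\notin\mathbb Z$. If $\rho=n^{o(1)}$, the effective dimension is $m+\lfloor2\beta\rfloor$. If $\rho=n^{1/2-o(1)}$, it is $\lfloor2\beta\rfloor$ for every $m$. Hence, when prior knowledge is weak, one well-designed scalar matches the best convex quantization of the entire empirical distribution.

Theorem 7 also gives the cost of centralized performance.

**Corollary 8.** *Let $r=\operatorname{rank}H\ge1$. Under convex quantization, $R^*$ is asymptotic to the pooled EPR $\operatorname{tr}H/(2\sum_{i=0}^kn_i)$ if $\log_2M_i-\log_2\kappa_r\to\infty$ for all $i$, and only if $\log_2M_i\ge\log_2\kappa_r-O(1)$ for all $i$.*

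We next turn to the fixed-point format, where bits cannot be moved from one entry to another.

**Theorem 9.** *Use fixed-point quantization, and suppose that each node satisfies one of the following conditions.*

| Precision | Effective dimension $r_i$ |
|---|---|
| $2^{b_i}\ll\sqrt n$ | $0$ |
| $\sqrt n\ll2^{b_i}\ll n$ | $m$ |
| $n^{r/2}\ll2^{mb_i}\ll n^{(r+1)/2}$ for an integer $r\ge2m$ | $r$ |

*Then $nR^*\to\Psi(r_1,\dots,r_k)$.*

These thresholds do not depend on $\rho$, and the dimensions strictly between $m$ and $2m$ are skipped.

For $b_i=\beta\log_2n$ with $\beta>1$, applying (3) to each entry separately gives only $m\lfloor2\beta\rfloor$ directions. Reaching $r=\lfloor2m\beta\rfloor$ requires spreading the integers across the entries. With $t=r-m$, we use

$$f=S\,(a_1,\dots,a_t)^{\mathrm T}+L^{-t/m}(a_{t+1},\dots,a_r)^{\mathrm T},\tag{5}$$

where $S\in[0,1]^{m\times t}$ satisfies, for a constant $c>0$,

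$$\|Sw\|_\infty\ge cL^{1-t/m}\quad\text{for all }w\in\mathbb Z^t\text{ with }0<\|w\|_\infty\le L.\tag{6}$$

This is a finite version of the classical notion of a badly approximable system [12]. The first term of (5) conveys $t$ integers exactly. The second places $m$ approximate values in the gaps left by the first.

The functions (3) and (5) depend on $n$. A typical fixed function behaves differently.

**Theorem 10.** *Let $m<d$, and use fixed-point quantization with $b_i=(\beta+o(1))\log_2n$ for all $i$. For Lebesgue-almost every fixed $(f_1,\dots,f_k)$,*

$$n\inf_{\hat\theta}\sup_{h\in B}\mathbb E_h\Delta(h,\hat\theta)\ \longrightarrow\ \begin{cases}\Phi(\Pi_1,\dots,\Pi_k),&\frac12<\beta<\frac{d+m}{2m},\\[2pt]\Phi(I,\dots,I),&\beta>\frac{d+m}{2m},\end{cases}$$

*where $\Pi_i$ is the projection with kernel $\ker F_i$.*

A typical statistic therefore obeys the Gaussian model up to a threshold that grows with the alphabet, and then reveals all $d$ directions at once. For $1<\beta<(d+m)/(2m)$, the Gaussian model gives the correct EPR for almost every design. Yet it gives the wrong optimum whenever $\Psi(2m,\dots,2m)<\Psi(m,\dots,m)$.

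## V. Conclusion

A quantized empirical mean acts as a Gaussian statistic whose dimension depends on the precision. We have determined this dimension, and with it the first-order minimax EPR, for convex and fixed-point quantization. Our results do not give the exact EPR within a bounded number of bits of a threshold, where they only place it between the two adjacent steps. That window, and alphabets that grow with the sample size, remain open.

## Appendix

### A. Proof of Proposition 1

By compactness, uniqueness of $\theta^*$ and the implicit function theorem, $\theta(h)$ is unique when $\|h\|/\sqrt n$ is small. Uniformly for $\|h\|,\|h'\|\le\rho+n^{1/3}$,

$$\sqrt n\,(\theta(h')-\theta(h))=G(h'-h)+o(\|h'-h\|).\tag{7}$$

For $h\in B$ and $\theta\to\theta^*$, Taylor's formula gives

$$\Delta(h,\theta)=(\tfrac12+o(1))\|\theta-\theta(h)\|_\Theta^2.\tag{8}$$

(a) The bound $n\Delta(h,\theta)\le T$ forces $\theta\to\theta^*$ uniformly. Hence (8) implies, for all $\theta$,
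$$n\Delta(h,\theta)\ge\min\{T,\tfrac n2\|\theta-\theta(h)\|_\Theta^2\}-o(1).$$
Choose $\hat h$ so that $G(\hat h-y_0)$ is the $\Theta$-orthogonal projection of $\sqrt n(\hat\theta-\theta(y_0))$ onto $GV$. Since $y_0-h$ is bounded in probability, (7) gives
$$\sqrt n\|\hat\theta-\theta(h)\|_\Theta\ge\|\hat h-h\|_H-o_P(1).$$
The claim follows because $x\mapsto\min\{T,x^2/2\}$ is bounded, Lipschitz and nondecreasing on $[0,\infty)$.

(b) Apply (7) and (8) on the event $\|\hat h-h\|\le n^{1/3}$. Its complement has probability $O(n^{-4/3})$, and $\Delta$ is bounded. ∎

### B. Proof of Proposition 3

(a) The true value $y_i$ is a candidate in line 2 of Algorithm 1, so $\|\check y_i-y_i\|\le2\|y_i-y_0\|$. Thus $\check y_i-y_i$ has bounded fourth moment, and both points lie in $2B$ with probability tending to one. By Definition 2(a), $\Pi_i(\check y_i-y_i)\to0$ in probability, and hence in mean square, uniformly in $h$.

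With $y_i$ in place of $\check y_i$, the estimator $\hat h$ is unbiased and its covariance tends to $J^{-1}$. Proposition 1(b) completes the proof.

(b) We approximate the likelihood by a positive mixture of Gaussian functions. Fix $T,\sigma\ge1$ and $\epsilon\in(0,1)$. Constants $C$ may depend on $T$ and $\sigma$, but not on $\epsilon$ or $n$. We regard node $0$ as sending $y_0$. Its invariant sets are the singletons of $\Lambda_0\cap B$, with $\Pi=I$.

*Step 1: one node.* Let $A$ be an invariant set of node $i$, with projection $\Pi_A$, and put $G_A(h)=\sum_{y\in A}g_i(y-h)$. For every $u\in\ker\Pi_A$,

$$\|G_A(\cdot-u)-G_A\|_{L^1}\le C\epsilon(1+\|u\|)|A|.\tag{9}$$

Indeed, if $\|u\|\le1/\epsilon$, take $z$ from Definition 2(b). Replacing $u$ by $z$ costs at most $C\epsilon|A|$, and $\|G_{A+z}-G_A\|_{L^1}\le\epsilon|A|$. If $\|u\|>1/\epsilon$, the trivial bound $2|A|$ suffices.

Let $g_A$ be the density of $\mathcal N(0,\nu_i^{-1}I+\sigma^2(I-\Pi_A))$. Averaging (9) over $u\sim\mathcal N(0,\sigma^2(I-\Pi_A))$ gives

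$$\Big\|\sum_{y\in A}g_A(y-\cdot)-G_A\Big\|_{L^1}\le C\epsilon|A|.\tag{10}$$

Let $p_i(q\mid h)$ be the probability of message $q$, and define
$$\tilde p_i(q\mid h)=v_i\sum_{A\text{ in cell }q}\ \sum_{y\in A}g_A(y-h).$$
Every $g_A$ is bounded by a constant multiple of one fixed Gaussian density. Hence $\sum_q\tilde p_i(q\mid h)\le C$ for all $h\in V$. Moreover,

$$\frac1{\operatorname{vol}B}\int_B\sum_q|p_i(q\mid h)-\tilde p_i(q\mid h)|\,dh\le C\epsilon+o(1).\tag{11}$$

To see this, first apply (1). Lattice points outside $B$ contribute $o(1)$ because $\rho\to\infty$. The uncovered points of $B$ contribute $o(1)$ by Definition 2(c). For the remaining points, sum (10) and use $v_i|\Lambda_i\cap B|\sim\operatorname{vol}B$.

*Step 2: all nodes.* Give $h$ the uniform prior on $B$. Consider the measure on $(h,q_0,\dots,q_k)$, with $h$ ranging over all of $V$, whose density is

$$\frac1{\operatorname{vol}B}\prod_{i=0}^k\tilde p_i(q_i\mid h).\tag{12}$$

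Its mass outside $\{h\in B\}$ is $o(1)$, because the factor for node $0$ keeps $h$ near $B$ and the other factors have bounded sums. On $\{h\in B\}$, replace the factors one at a time using (11). This shows that (12) is within $C\epsilon+o(1)$ of the true joint law in $L^1$. In particular, its total mass is at least $1-C\epsilon-o(1)$.

*Step 3: the Bayes risk.* For fixed messages, (12) is a nonnegative combination of Gaussian densities in $h$. Each has inverse covariance at most
$$\nu_0I+\sum_{i\ge1}\nu_i\Pi_i+k\sigma^{-2}I=J+k\sigma^{-2}I$$
for some $\Pi_i\in\mathcal P_i$.

Let $\psi(u)=\min\{T,\frac12\|u\|_H^2\}$. Its sublevel sets are symmetric and convex. By Anderson's inequality [13], the mean of such a function under a centered Gaussian law does not decrease when the law is shifted or its covariance is increased. Applying this to each component gives, for every $\hat h$,
$$\sup_{h\in B}\mathbb E_h\psi(\hat h-h)\ge\inf_{\Pi_i\in\mathcal P_i}\mathbb E\,\psi(\xi)-C\epsilon-o(1),\qquad\xi\sim\mathcal N\big(0,(J+k\sigma^{-2}I)^{-1}\big).$$

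Apply Proposition 1(a). Let $n\to\infty$, then $\epsilon\to0$, and finally $\sigma,T\to\infty$. The last limit is uniform in the projections because $J\succeq\nu_0I$. ∎

### C. Proof of Lemma 6

We use two classical facts in dimensions at most $d$.

* *Flatness theorem* [14]. There is $\gamma=\gamma(d)\ge1$ such that a convex body of lattice width at least $\gamma$ meets every translate of the lattice.
* *John's theorem* [15]. A bounded convex set $K$ with nonempty interior satisfies $x_0+\mathcal E\subset K\subset x_0+2d\,\mathcal E$ for some point $x_0$ and centered ellipsoid $\mathcal E$. The extra factor $2$ allows $K$ not to be closed.

Set
$$\eta=\frac\epsilon{6d},\qquad t_0=\frac2{\epsilon\eta},\qquad W=\max\{2dt_0,\ 12d\gamma/\eta\}.$$

*Step 1: cutting into wide pieces.* Start with $\mathcal C\cap B$. If its lattice width is less than $W$, its lattice points lie on at most $W+1$ parallel lattice hyperplanes. Replace it by its sections with these hyperplanes, and repeat inside each one with the induced lattice.

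This partitions the lattice points into at most $(W+1)^d$ pieces. Each piece is a single point or has the form
$$A=K\cap\Lambda_i,\qquad K=\mathcal C\cap B\cap E,$$
where $E$ is an affine subspace spanned by points of $\Lambda_i$, and $K$ has lattice width at least $W$ in $E$.

Fix such a piece, and let $E_0$ be the direction space of $E$. A bounded subset of a hyperplane has lattice width zero by Minkowski's convex body theorem, so $K$ has interior in $E$. Take $x_0$ and $\mathcal E$ from John's theorem, and let $\|\cdot\|_K$ be the norm on $E_0$ with unit ball $\mathcal E$.

*Step 2: short shifts almost preserve $A$.* We claim that

$$z\in\Gamma_i\cap E_0,\quad\|z\|_K\le\eta\quad\Longrightarrow\quad|(A+z)\,\triangle\,A|\le\epsilon|A|.\tag{13}$$

The ellipsoid $\eta\mathcal E$ has lattice width at least $\eta W/(2d)\ge\gamma$. By the flatness theorem, each Voronoi region of $\Lambda_i\cap E$ for $\|\cdot\|_K$ lies within distance $\eta$ of its center. Let $v$ be their common volume, and put $K_t=x_0+t(K-x_0)$. Convexity gives $K_t+\eta\mathcal E\subset K_{t+\eta}$, so
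$$v|A|\le\operatorname{vol}K_{1+\eta},\qquad v|\Lambda_i\cap K_{1-\eta}|\ge\operatorname{vol}K_{1-2\eta}.$$
Thus the fraction of $A$ lying in $K_{1-\eta}$ is at least $\big(\frac{1-2\eta}{1+\eta}\big)^d\ge1-3d\eta$. These points stay in $A$ after the shift by $z$. The symmetric difference therefore has size at most $6d\eta|A|$, which proves (13).

*Step 3: the hidden subspace.* Define a Euclidean norm on $E_0$ by $N(u)^2=\|u\|^2+\|u\|_K^2$. Call a principal semi-axis of $\mathcal E$ *short* if its length is less than $t_0$. Let $j$ be the number of short axes, and let $U_1$ be the span of the other axes. Let
$$U_2=\operatorname{span}\{z\in\Gamma_i\cap E_0:N(z)\le\eta/d\},\qquad s=\dim U_2.$$

Take $u\in U_1\cap U_2$ with $\|u\|\le1/\epsilon$. Since $u\in U_1$, we have $\|u\|_K\le\|u\|/t_0\le\eta/2$. Expand $u$ in a basis chosen from the vectors that define $U_2$, and round the coefficients. This gives a lattice vector $z$ with $N(z-u)\le\eta/2$. Then $\|z-u\|\le\epsilon$ and $\|z\|_K\le\eta$. By (13), $A$ is $(\Pi,\epsilon)$-invariant with

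$$\ker\Pi=U_1\cap U_2,\qquad\operatorname{rank}\Pi\le j+(d-s).\tag{14}$$

*Step 4: counting.* A semi-axis of $\mathcal E$ of length $a$ has $N$-length $\sqrt{1+a^2}$, and $a\le\rho$. Hence $K$ is covered by $O(\rho^{d-j})$ sets of $N$-diameter at most $\eta/d$. The lattice points in one such set lie in a translate of $U_2$. They have diameter at most $1$ and mutual distances at least of order $n^{-1/2}$, so there are $O(n^{s/2})$ of them. Therefore

$$|A|=O\Big(\frac{(\rho\sqrt n)^d}{\rho^{\,j}\,n^{(d-s)/2}}\Big),\tag{15}$$

with a constant independent of $\mathcal C$.

*Step 5: proof of (a).* Remove the single-point pieces from Step 1. This is allowed because $\kappa_{r+1}\le n^{d/2}$. Also remove the pieces that lie entirely within distance $W$ of $\partial B$.

Each remaining piece has a point $y$ farther than $W$ from $\partial B$. By hypothesis, $\mathcal C$ is invariant under a subspace $U_0\subset E_0$ of codimension at most $m$ in $E_0$. For $u\in U_0$ with $\|u\|=W$, both $y+u$ and $y-u$ lie in $K$, so $\|u\|_K\le2d$. Consequently,

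$$\|u\|_K\le\|u\|/t_0\qquad(u\in U_0).\tag{16}$$

Every nonzero vector in the span of the short axes violates (16). Hence $j\le m$.

If $j+(d-s)\le r$, keep the piece, which is invariant by (14). Otherwise, the denominator in (15) is a product of at least $r+1$ factors. At most $m$ of them equal $\rho$, and the others equal $\sqrt n\ge\rho$. The denominator is therefore at least $\kappa_{r+1}$, and we remove the piece. Since there are at most $(W+1)^d$ pieces, (a) follows.

*Step 6: proof of (b).* Here $K=\mathcal C\cap B$ already has lattice width at least $W$, so Step 2 applies with $E=V$. The given convex body has $N$-diameter at most $\sqrt{4+16d^2}\le6d$. Shrinking it by the factor $\gamma/W$ gives a body of lattice width at least $\gamma$ and $N$-diameter at most $\eta/2$. By the flatness theorem, every $u\in V$ is within $N$-distance $\eta/2$ of some $z\in\Gamma_i$.

The ball of radius $W$ gives (16) with $U_0=\ker\Pi$. For $u\in\ker\Pi$ with $\|u\|\le1/\epsilon$, we thus have $\|z-u\|\le\epsilon$ and $\|z\|_K\le\eta$. Now apply (13). ∎

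### D. Proof of Theorems 4 and 7 and Corollary 8

*Achievability for $m=1$.* Fix a node, and use (3) with $r=r_i\ge1$. As $y$ ranges over $2B$, the statistic ranges over an interval of length $O(\rho/\sqrt n)$. Quantize this interval with step $L^{-r}$, and add two unbounded cells. The number of cells is $O(\omega^r\rho n^{(r-1)/2})$, which is at most $M_i$ if $\omega$ grows slowly enough.

Let $y,y'\in\Lambda_i\cap2B$ satisfy $\|y-y'\|=O(1)$, and set

$$w_j=\frac{n_i}{\sqrt n}\langle\alpha_j,y-y'\rangle.\tag{17}$$

Each $w_j$ is a difference of two sample sums of $a_j$. It is therefore an integer, and $w_j=O(\sqrt n)=o(L)$. If the two messages agree, then
$$\Big|\sum_{j=1}^rL^{r-j}w_j\Big|\le n_i/L=o(\sqrt n).$$
If some $w_j$ with $j<r$ were nonzero, the first such term would make the left side at least $(1-o(1))L$. Hence $w_1=\dots=w_{r-1}=0$ and $w_r=o(\sqrt n)$. The rational projection is thus resolved, and Proposition 3(a) applies.

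*Achievability for general $m$.* Pack $1+\max(r-m,0)$ of the functions $a_j$ into the first entry, and give each remaining function its own entry. Apply the scalar construction to each entry. The product quantizer has $O(\omega^r\kappa_r)$ convex cells and resolves the rational projection. A node with $r_i=0$ sends a constant message.

*Converse.* Consider any sequence of admissible encoders and a node with $r_i<d$. Apply Lemma 6(a) to every cell that meets $B$. The removed fraction of $\Lambda_i\cap B$ is

$$O(1/\rho)+O\Big(\frac{\text{number of cells meeting }B}{\kappa_{r_i+1}}\Big),\tag{18}$$

which tends to zero. So the encoders are limited to the projections of rank at most $r_i$. This holds trivially when $r_i\ge d$. Proposition 3(b) proves Theorem 7(b), and Theorem 4 follows.

*Corollary 8.* Put $\nu=\sum_{i=0}^k\nu_i$. Since $\nu I-J=\sum_{i\ge1}\nu_i(I-\Pi_i)\succeq0$, we have $\Phi\ge\operatorname{tr}H/(2\nu)$. Equality holds exactly when the range of every $\Pi_i$ contains that of $H$. Thus $\Psi=\operatorname{tr}H/(2\nu)$ exactly when all $r_i\ge r$, and sufficiency follows from Theorem 7.

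For necessity, suppose that $M_i/\kappa_r\to0$ along a subsequence. Apply Theorem 7(b) along it, with $r_i=r-1$ and all other ranks equal to $d$. ∎

### E. Proof of Theorem 9

Fix a node and write $b=b_i$.

*Achievability.* The functions below are uniformly bounded, so a fixed affine rescaling maps them into $[0,1)^m$. We keep the notation (17).

The first row needs no construction. For the second row, take $f=(a_1,\dots,a_m)^{\mathrm T}$. Equal messages give $w_j=O(n2^{-b})=o(\sqrt n)$, as required.

For the third row, we have $t=r-m\ge m$, and we first construct $S$ satisfying (6). If $t=m$, take $S=I$. If $t>m$, choose its entries independently and uniformly from $[0,1]$. For $\|w\|_\infty=p\ge1$, we have $\mathbb P(\|Sw\|_\infty<\delta)\le(2\delta/p)^m$, and there are $O(p^{t-1})$ such integer vectors. The sum of these probabilities over $p\le L$ is $O(\delta^mL^{t-m})$. It is less than $1$ for $\delta=cL^{1-t/m}$ with $c$ small, so $S$ exists.

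Use (5), and let $\omega$ grow so slowly that $2^b\gg\omega^{t/m}n^{r/(2m)}=\sqrt n\,L^{t/m}$. Write $w'=(w_1,\dots,w_t)$ and $w''=(w_{t+1},\dots,w_r)$. Equal messages give
$$\|Sw'+L^{-t/m}w''\|_\infty=O(n2^{-b})=o(L^{-t/m}\sqrt n).$$
Since $w''=O(\sqrt n)=o(L)$, this implies $\|Sw'\|_\infty=o(L^{1-t/m})$. By (6), $w'=0$, and then $w''=o(\sqrt n)$. In each row, Proposition 3(a) now gives the upper bound.

*Converse.* Since $f$ takes values in $[0,1)^m$, each entry of the statistic varies by $O(\rho/\sqrt n)$ over $B$. For each entry, the number of rounding hyperplanes that meet $B$ is therefore

$$O(1+2^b\rho/\sqrt n).\tag{19}$$

For $\delta\ge n^{-1/2}$, the fraction of $\Lambda_i\cap B$ within distance $\delta$ of a given hyperplane is $O(\delta/\rho)$. Fix $\epsilon$, and take $W$ from Lemma 6.

In the first row, (19) is $o(\rho)$. All but an $o(1)$ fraction of the lattice points are therefore farther than $W$ from all the hyperplanes and from $\partial B$. Their cells satisfy Lemma 6(b) with $\Pi=0$ for large $n$.

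In the second row, (19) is $o(\rho\sqrt n)$. Take $\delta=C'/\sqrt n$, where $C'\ge1$ is so large that a ball of radius $\delta$ has lattice width at least $W$. All but an $o(1)$ fraction of the lattice points are farther than $\delta$ from all the hyperplanes and farther than $W$ from $\partial B$. Their cells satisfy Lemma 6(b) with $\ker\Pi=\ker F_i$, and this $\Pi$ has rank at most $m$.

In the third row, there is nothing to prove if $r\ge d$. Otherwise, the number of cells meeting $B$ is
$$O(2^{mb}\rho^mn^{-m/2})\ll\rho^mn^{(r+1-m)/2}=\kappa_{r+1},$$
so (18) tends to zero.

In each row, the encoders are limited to the projections of rank at most $r_i$. Proposition 3(b) gives the lower bound. ∎

### F. Proof of Theorem 10

Fix a node, and write $F=F_i$ and $\Pi=\Pi_i$. Let $\Gamma^*$ be the dual lattice of $\Gamma$. We need two standard metric Diophantine bounds. For almost every $F$, its rank is $m$, and for all $\mu>m/(d-m)$ and $\mu'>(d-m)/m$ there is $c>0$ with

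$$\|(I-\Pi)a\|\ge c\|a\|^{-\mu}\quad(0\ne a\in\Gamma^*),\qquad\|Fz\|\ge c\|z\|^{-\mu'}\quad(0\ne z\in\Gamma).\tag{20}$$

To verify them, take $F$ standard Gaussian, so that its kernel is uniformly distributed. With $c=1$, the two inequalities fail with probabilities $O(\|a\|^{-(1+\mu)(d-m)})$ and $O(\|z\|^{-(1+\mu')m})$. Both exponents exceed $d$, so the Borel–Cantelli lemma leaves finitely many failures. Almost surely no left side vanishes, so decreasing $c$ removes these failures. It suffices to consider rational $\mu$ and $\mu'$. Since $f\mapsto F$ is linear and onto, (20) holds for almost every $f$.

Put $\tau=\sqrt n\,2^{-b_i}=n^{1/2-\beta+o(1)}$, which tends to zero. Equal messages imply $\|F(y-y')\|_\infty\le\tau$. Hence the encoders resolve $\Pi$.

*Below the threshold.* Let $\beta<(d+m)/(2m)$, and consider the cell of a point $y\in B$ farther than $W+1$ from $\partial B$. The section of this cell through $y$, parallel to the range of $\Pi$, is a parallelepiped of fixed shape and size of order $\tau$. It contains a closed $m$-dimensional ball with radius of order $\tau$. Adding the radius-$\frac12$ ball of $\ker\Pi$ gives a convex body of diameter at most $2$, contained in the cell and in $B$.

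By (20), the lattice width of this body with respect to $\Gamma_i$ is at least a positive constant times
$$\sqrt n\inf_{0\ne a\in\Gamma^*}\big(\tau\|a\|+\|a\|^{-\mu}\big)\ge\sqrt n\,\tau^{\mu/(1+\mu)}.$$
As $\mu$ decreases to $m/(d-m)$, the exponent of $n$ on the right tends to $\frac12-(\beta-\frac12)\frac md>0$. So the width tends to infinity for a suitable $\mu$. The cell also contains the radius-$W$ ball of $\ker\Pi$ centered at $y$. By Lemma 6(b), the encoders are limited to $\{\Pi\}$. The two parts of Proposition 3 give the first limit.

*Above the threshold.* Let $\beta>(d+m)/(2m)$. Suppose that $y,y'$ have the same message and $\|y-y'\|=O(1)$. Then $z=(n_i/\sqrt n)(y-y')\in\Gamma$ satisfies
$$\|z\|=O(\sqrt n),\qquad\|Fz\|\le n^{1-\beta+o(1)}.$$
Choose $\mu'$ with $(d-m)/m<\mu'<2(\beta-1)$. By (20), $z=0$ for large $n$, so the encoders resolve $I$. They are trivially limited to $\{I\}$, and Proposition 3 gives the second limit. ∎
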